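\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs,array,enumitem}
\usepackage[margin=25mm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}
\setlist{itemsep=2pt,leftmargin=1.7em}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\bits}{\{0,1\}}
\newcommand{\E}{\mathbb E}
\newcommand{\Ddt}{\mathsf D}
\newcommand{\Rdt}{\mathsf R}

\title{\textbf{Saving One Read Under Bounded Resources}\\[.3em]
\large A Lossless Lifting Theorem for Narrow Requests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A memory of $w$-bit cells encodes $N$ independent facts. A request names $k$ of them and asks for a prescribed function or relation $f$ of their values. Direct storage answers it by running a decision tree for $f$. We bound the cost of using fewer reads. For every integer $t\ge1$, a memory of at most $(N/(w\operatorname{poly}(k/\epsilon)))^{t+1}$ cells that answers with $r$ adaptive reads yields a decision tree for $f$ with at most $tr$ queries and additional error $\epsilon$. A deterministic exact memory yields a deterministic exact tree. The depth contains no hidden constant, and the exponent $t+1$ is optimal. The randomized conclusion also holds for a history-dependent learner with unlimited storage that changes $u\ge1$ cells per example, with $uN$ in place of the storage. For fixed $f$, fixed error, and binary cells, saving even one read therefore requires $\Omega(N^2)$ storage and $\Omega(N)$ changes per example. For exact conjunctions of fixed width $k$ with $r<k$ bit reads, the optimal costs are $\Theta(N^{\lceil k/r\rceil})$ and $\Theta(N^{\lceil k/r\rceil-1})$. We also determine these exponents under every fixed error below $1/2$. The proof hides each read among random decoys and counts queried facts separately in each cluster of correlated reads.
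\end{abstract}

\tableofcontents

\section{The cost of saving a read}

The main result limits what any recoding of acquired facts can do for a consumer that combines a few of them. There are $N$ independent binary facts, and a request asks for a function $f$ of $k$ named facts. If every fact has its own cell, the consumer runs a decision tree for $f$. A memory could instead store conjunctions, parities, hash tables, or an unstructured code in the hope of shortening that tree. We prove that below about $N^2$ cells it cannot remove a single read. More generally, below about $N^{t+1}$ cells, $r$ reads accomplish no more than $tr$ queries to the named facts. For each $t$, the word ``about'' hides polynomial factors in $k$, the word length, and the inverse of an error tolerance. The statement thus concerns requests whose width is at most a small power of $N$.

Conjunctions show the size of the effect. Suppose a consumer must decide exactly whether $100$ named facts have all been acquired. With $100$ bit reads, $N$ cells and one change per example suffice. With $99$ reads, the dimension bound of Wu (2026, Theorem~3.5) requires $\Omega(N^{100/99})$ cells, which leaves room for an almost linear code. We show that the true cost is $\Theta(N^2)$ cells and $\Theta(N)$ changes per example. Saving one read costs as much, up to a constant, as saving fifty.

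Wu (2026) derives decision-tree lower bounds for learners by first determining their physical organization. A learner that changes one bit per example, and whose states do not depend on the order of the examples, must keep each fact in a fixed cell. Its reader is then a decision tree over the facts (Wu, 2026, Theorem~3.1 and Corollary~6.2). For narrow requests, we show that the read lower bound survives under much weaker premises. The learner may change almost $N$ cells per example, use unlimited storage, depend on its history, and make errors. Its memory may then look nothing like a vector of facts, but it gives the consumer no advantage over one.

The proof hides the address of each read in a list of about $M\approx N/w$ random decoys and publishes all the listed cells. This exposes only a small part of the information in the facts. In a memory of $s$ cells, it multiplies the likelihood of the true request by about $s/M$, where announcing the address would multiply it by $s$. Strongly correlated reads are merged into clusters, together with the requested positions that they nearly determine. Only the facts at these positions are queried. A cluster with $h$ reads and $\ell$ positions is one of about $M$ listed possibilities, and this forces $M^{\ell-1}\lesssim(s/M)^h$. When $s\ll M^{t+1}$, the integer $\ell$ is at most $th$. The rounding takes place in every cluster separately, so nothing is lost when the clusters are added.

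\subsection{Contribution and relation to earlier bounds}

The results answer three questions.
\begin{enumerate}
\item \emph{How much can $r$ reads accomplish?} Theorem~\ref{thm:main} converts a stored memory into a decision tree of depth $tr$, for every relation $f$.
\item \emph{Does cheap maintenance impose the same limit?} Theorem~\ref{thm:dynamic} replaces storage by the total number of changed cells.
\item \emph{Which resource curves follow at fixed width?} Corollary~\ref{cor:gap} excludes all storage exponents strictly between one and two. Theorem~\ref{thm:and} determines the curves for conjunctions, and Corollary~\ref{cor:parallel} determines the read cost of any relation within a factor $2-1/t$ between consecutive storage thresholds.
\end{enumerate}
Wu (2026, Section~13.1) asks for maintenance bounds that allow adaptive reads, history dependence, and bounded error. For conjunctions of fixed width, Theorem~\ref{thm:and} gives tight bounds that allow all three together. The case of one exact read is Wu's Theorem~3.5.

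The task is the composition of $f$ with the index gadget, the setting of query-to-communication lifting (Raz \& McKenzie, 1999; G\"o\"os, Pitassi, \& Watson, 2017; Lovett et al., 2022). Lifting can preserve rounds (de Rezende, Nordstr\"om, \& Vinyals, 2016; Chattopadhyay et al., 2021), and an asymmetric form has been used for data structures (Chattopadhyay et al., 2018). Combined with the usual conversion of reads into messages (Miltersen et al., 1998), index lifting gives depth $O(r(\log s+w)/\log N)$ when $N$ is a suitable power of $k$. Lopsided disjointness similarly gives storage $N^{\Omega(k/r)}$ for conjunctions (Miltersen et al., 1998; P\u{a}tra\c{s}cu, 2011). Improving the constants in these communication bounds would not give our theorem. At $s=N^{k/r}$, the $r$ addresses can already spell out the entire request.

Cell sampling proves bounds of the form $s\gtrsim N(m/N)^{1/r}$ for $m$ queries with highly independent answers (Siegel, 2004; Panigrahy, Talwar, \& Wieder, 2010; Larsen, 2012). Golovnev, Gur, and Shinkar (2021) and Korten, Pitassi, and Impagliazzo (2025) strengthen this exponent in several settings. Our answers lack that independence, since the roughly $b^k$ requests inside a set of $b$ facts depend on only $b$ bits. Clusters are the device that controls this concentration. The closest earlier bound with a rounded exponent that we know is additive: Zhelezov (2017, Lemma~4) proves that writing all weight-three $0$--$1$ vectors in $\mathbb F_3^N$ as sums of two members of a set requires $\Omega(N^2)$ members. Corollary~\ref{cor:additive} extends it to all fixed weights and numbers of summands.

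Several steps adapt known ideas. The grouping procedure is a variant of the density-restoring partition (G\"o\"os et al., 2016; G\"o\"os, Pitassi, \& Watson, 2017). Handling many reads together to lower the cost of an address goes back to P\u{a}tra\c{s}cu and Thorup (2006). The comparison of planted and neutral samples resembles the proof of the spread lemma by Mossel et al.\ (2022). Setting aside a few biased positions is in the spirit of presampling (Unruh, 2007), and hashing the changed cells follows Miltersen (1994). Table~\ref{tab:tools} separates these tools from what is added here.

\begin{table}[t]
\centering\small
\begin{tabular}{@{}>{\raggedright\arraybackslash}p{.26\linewidth}>{\raggedright\arraybackslash}p{.36\linewidth}>{\raggedright\arraybackslash}p{.31\linewidth}@{}}
\toprule
Known tool & Step added here & Consequence\\
\midrule
Cell sampling & Decoys drawn from the current posterior of the request & Adaptive reads leave unqueried facts nearly uniform\\
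\addlinespace
Density-restoring partitions & Earlier reads are absorbed along with requested positions & At most $t$ facts per read in every cluster\\
\addlinespace
Hashing changed cells & Combination with the lossless simulation & Tight maintenance exponents for fixed-width conjunctions\\
\bottomrule
\end{tabular}
\caption{Tools and their use in the proof.}
\label{tab:tools}
\end{table}

\subsection{Scope of the claims}

The facts vary independently, and all combinations of them may be requested. The bounds do not apply to arbitrary query families and do not exceed the general cell-sampling barrier. The width may grow as a small power of $N$, but requests of width comparable to $N$ are outside the theorem. The polynomial in $k/\epsilon$ has not been optimized.

The conclusions concern what a reader can achieve. They do not assign facts to physical cells. Section~\ref{sec:model} fixes the model, Section~\ref{sec:main} proves the simulation, and Sections~\ref{sec:dynamic} and~\ref{sec:curves} derive its consequences. The appendix proves two supporting estimates.

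\section{Requests, memories, and resource accounting}
\label{sec:model}

\subsection{Facts and decision trees}

Arrange $N=kn$ facts in $k$ rows of length $n$, so that $x\in\bits^{[k]\times[n]}$. A \emph{request} $q\in[n]^k$ names the \emph{positions} $(a,q_a)$, whose values form
\[
 x[q]=\bigl(x(1,q_1),\ldots,x(k,q_k)\bigr).
\]
Let $f\subseteq\bits^k\times Y$ be a relation, with $Y$ finite, in which every input has a valid answer. The consumer must return $y$ with $(x[q],y)\in f$. This covers functions, partial functions, and search problems. Allowing all $k$-tuples of distinct facts as requests only enlarges the task, so the lower bounds apply to that version with $n=\lfloor N/k\rfloor$.

Write $\Ddt(f)$ for the least depth of a deterministic decision tree for $f$. Write $\Rdt_\upsilon(f)$ for the least worst-case depth of a randomized tree with error at most $\upsilon$ on every input. Thus $\Rdt_0(f)=\Ddt(f)\le k$.

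\subsection{Stored and maintained memories}

A deterministic \emph{$(s,w,r)$-scheme} encodes $x$ in $s$ cells of $w$ bits. Its reader obtains values $v_1,\ldots,v_r$, choosing the $j$th address as a function of $q,v_1,\ldots,v_{j-1}$. The answer is a function of the \emph{view} $(q,v_1,\ldots,v_r)$. Encoding and computation are unrestricted. A randomized scheme is a distribution over deterministic schemes, which covers shared and private randomness. It has error $\upsilon$ if it answers incorrectly with probability at most $\upsilon$ for every $x$ and $q$.

A \emph{learner} has a finite but arbitrarily large memory of $w$-bit cells. It begins with all facts zero, and each example sets one fact to one. The exclusions established by negative examples in Wu (2026, Section~3.1) are facts of this kind. Updates may read the whole memory, use randomness, and depend on the history. The reader sees only the request, at most $r$ adaptively chosen cells, and random coins that may be shared with the updater. The error bound applies to every fixed history and request.

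The learner has \emph{update cost $u$} if every history of $b$ examples causes at most $ub$ cell changes in expectation. A worst-case bound on changed cells is a special case.

\section{Simulating reads by queries to facts}
\label{sec:main}

\subsection{The simulation theorem}

\begin{theorem}[Lossless lifting]
\label{thm:main}
Let $k,n,s,w,r,t$ be positive integers with $r\le k$. Let $0<\epsilon\le1/2$ and $K=10k/\epsilon$, and suppose that
\begin{equation}
 s\le\left(\frac{n}{wK^{80}}\right)^{t+1}.
 \label{eq:hyp}
\end{equation}
\begin{enumerate}
\item Every deterministic $(s,w,r)$-scheme has a randomized decision tree of depth at most $tr$ with the following property. On each $z\in\bits^k$, its output is within total variation distance $\epsilon$ of the view produced by a uniform pair $(x,q)$ with $x[q]=z$. Consequently, a randomized scheme for $f$ with error $\upsilon$ implies $\Rdt_{\upsilon+\epsilon}(f)\le tr$.
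\item A deterministic $(s,w,r)$-scheme that always answers $f$ correctly implies $\Ddt(f)\le tr$.
\item If \eqref{eq:hyp} holds with $2^kK$ in place of $K$, the tree in part~1 can make its queries in $r$ successive nonadaptive batches.
\end{enumerate}
\end{theorem}

At $t=1$, the optimal deterministic read cost is exactly $\Ddt(f)$ throughout
\[
 N\le s\le\bigl(n/(w(20k)^{80})\bigr)^2,
\]
since direct storage attains it.

Both the depth and the exponent are sharp. For fixed $d\le w\le N$, divide the facts into blocks of size at most $\lfloor w/d\rfloor$ and store one word for each $d$-tuple of blocks. This \emph{replication table} has $O((N/w)^d)$ words and returns any $d$ facts in one read. Taking $d=t$ attains $tr$ facts within \eqref{eq:hyp} when $n/w$ is large. Taking $d=t+1$ exceeds $tr$ facts with $O((N/w)^{t+1})$ words.

For the proof, fix a deterministic scheme satisfying \eqref{eq:hyp} and put
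\begin{equation}
\begin{gathered}
 \delta=K^{-2},\qquad \rho=K^{-14},\qquad \lambda=3/\rho,\qquad \theta=K^{-17},\\
 M=\rho n/w,\qquad \Lambda=\delta\theta M,\qquad \sigma=\Lambda^{t+1}/K^{21}.
\end{gathered}
\label{eq:parameters}
\end{equation}
We have $K\ge20k$. Since $s\ge1$, we also have $n/w\ge K^{80}$ and $\Lambda=n/(wK^{33})\ge K^{47}$. It follows that $\sigma\ge\max\{s,M\}$.

\subsection{Hiding each read among decoys}

A \emph{responder} is a deterministic rule that returns a bit when asked about a row. Its answer may depend on the row, its earlier questions and answers, and the reader's view so far. No row will be asked twice. A string $z$ is the responder that answers $z_a$ for row $a$. General responders are needed only for part~2.

Fix a distribution $\mu$ on responders. A \emph{candidate} $\omega=(q,\xi)$ consists of a request and a responder, and has initial weight $\beta_0(\omega)=n^{-k}\mu(\xi)$. We describe a process that publishes a record. The record determines the nonempty set $X$ of fact vectors consistent with everything published, and a current weight $\beta(\omega)$ for every candidate. The weight of a set is the sum of its members' weights. Candidates of positive weight are \emph{live}. To \emph{discard} a candidate is to set its weight to zero. All unspecified choices follow a fixed rule.

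Each publication has a \emph{neutral law} and a \emph{law for $\omega$} for each live candidate. After the publication, $\beta(\omega)$ is multiplied by the ratio of the outcome's probability for $\omega$ to its neutral probability. There are $r$ rounds, each consisting of a grouping, $k$ disclosures, and a listing.

\paragraph{Grouping.}
In round $j$ the live candidates are partitioned into groups. Groups from different rounds are regarded as different objects. The \emph{features} of a candidate in this round are its $k$ positions and its groups from earlier rounds, omitting those that it absorbed in earlier rounds. There are at most $2k$ features.

Give each position the price $\theta/w$ and each group the price $\theta$. For a set $V$ of features, let $\varphi(V)$ be the product of their prices and let $\pi(V)$ count its positions. For a set $S$ of candidates, let $S[V]$ consist of the members having every feature in $V$.

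For each address $c\in[s]$, call $\textsc{Split}(S_c,\varnothing)$, where $S_c$ is the set of live candidates whose $j$th read is at $c$. The procedure $\textsc{Split}(S,U)$ is as follows.
\begin{enumerate}
\item While some nonempty $V$ disjoint from $U$ satisfies
\begin{equation}
 \beta(S[V])>2^{\pi(V)}\varphi(U\cup V)/\sigma,
 \label{eq:split}
\end{equation}
choose an inclusion-maximal such $V$ and remove $S[V]$ from $S$. Each removed candidate asks its responder about the rows of the positions in $V$. Partition the removed candidates by their answers, and call $\textsc{Split}(S',U\cup V)$ on each nonempty class $S'$.
\item If the remaining set is nonempty, it becomes a group $G$, with $U(G)=U$.
\end{enumerate}
The members of $G$ \emph{absorb} the features in $U(G)$. Finally, discard every group with $\beta(G)<\delta\varphi(U(G))/\sigma$.

\paragraph{Disclosures.}
There is one disclosure for each row $a=1,\ldots,k$ in turn. A live candidate is \emph{active} if it has asked about row $a$ and has not yet disclosed it. Write $z_a(\omega)$ for its answer.

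Let $\Pr_X$ refer to a uniform member of the current $X$, and put $\Delta=N-\log_2|X|$. Lemma~\ref{lem:regular} supplies a set $B\subseteq[n]$ with
\begin{equation}
 |B|\le16\Delta/\delta^2
 \label{eq:B}
\end{equation}
such that every pattern on one or two entries of row $a$ outside $B$ has probability within a factor $1\pm\delta$ of uniform. Discard the active candidates with $q_a\in B$.

Now publish a set $I\subseteq[n]$ and the values $y$ of row $a$ on $I$. Under the neutral law, $I$ contains each column independently with probability $\rho$, and $y$ is taken from a uniform $x\in X$. The law for an inactive candidate is neutral. For an active candidate, $q_a$ is added to $I$, and $x$ is conditioned on $x(a,q_a)=z_a(\omega)$. Its weight is therefore multiplied by
\begin{equation}
 \frac{\mathbf1\{q_a\in I,\ y(q_a)=z_a(\omega)\}}{\rho\,\Pr_X[x(a,q_a)=z_a(\omega)]}.
 \label{eq:ratio}
\end{equation}
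The active candidates have now disclosed row $a$, and $X$ is restricted to agree with $y$.

\paragraph{Listing.}
For each live group of this round put $p(G)=\min\{1,M\beta(G)\}$. Publish a list of groups and the contents of the cells that they read. Under the neutral law, each $G$ is listed independently with probability $p(G)$, and the contents come from the encoding of a uniform $x\in X$. The law for $\omega$ differs only in that its own group is always listed. Thus the weights in a listed group are divided by $p(G)$, and all other weights become zero. Each live candidate appends its cell value to its view, and $X$ is restricted accordingly.

\paragraph{Closing.}
After round $r$, each live candidate asks about all its remaining rows, and $k$ more disclosures take place. The total number of disclosures is $k(r+1)\le2k^2$.

\medskip
The \emph{run of $\omega$} draws every publication from the law for $\omega$. It \emph{fails}, and stops, if $\omega$ is discarded. A \emph{random run} first draws $\omega$ from $\beta_0$. Let $P_0$ and $\E_0$ refer to the process in which all publications are neutral. Multiplying the successive probability ratios gives, at every stage,
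\begin{equation}
 \Pr[\text{candidate }\omega,\ \text{record }\tau,\ \text{no failure so far}]
 =\beta_\tau(\omega)P_0(\tau).
 \label{eq:posterior}
\end{equation}
In particular, the total weight $\beta_{\rm tot}$ satisfies $\E_0\beta_{\rm tot}\le1$.

\begin{lemma}[Properties of the groups]
\label{lem:groups}
A grouping discards weight at most $\delta(1+2k\beta_{\rm tot})$. If $G$ survives it, then for the rest of the round
\begin{equation}
 \beta(G[V])\le\delta^{-1}2^{|V|}\varphi(V)\,\beta(G)
 \label{eq:spread}
\end{equation}
for every nonempty $V$ disjoint from $U(G)$.
\end{lemma}

\begin{proof}
Assign the value $\varphi(U)/\sigma$ to a call $\textsc{Split}(S,U)$. The $s$ initial calls have total value at most one. A removal creates at most $2^{\pi(V)}$ calls, whose total value is less than the removed weight by \eqref{eq:split}. Each candidate takes part in at most $2k$ removals, because every removal adds one of its features to $U$. All calls therefore have total value at most $1+2k\beta_{\rm tot}$. Each call produces at most one group, which proves the first assertion.

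When $G$ is formed, \eqref{eq:split} fails for every $V$. Combining this with $\beta(G)\ge\delta\varphi(U(G))/\sigma$ gives \eqref{eq:spread}. All members of $G$ are active in the same disclosures of this round, with the same positions and answers. Every remaining step of the round consequently multiplies their weights by a common factor.
\end{proof}

\subsection{Runs rarely fail}

Fix $\omega=(q,\xi)$ and follow its run. Write $G_j$ for its group in round $j$, and put $p_j=p(G_j)$. A candidate $\omega'=(q',\xi')$ \emph{collides} in round $j$ if $\omega'\in G_j$ and $p_j<1$.

Let $m(\omega')$ count the rows $a$ with $q'_a=q_a$ that neither candidate has yet disclosed, and put
\[
 \beta^+(\omega')=\lambda^{m(\omega')}\beta(\omega').
\]
The extra factor pays in advance for disclosures at shared positions. Define
\[
 Z_{\rm all}=\sum_{\omega'}\beta^+(\omega'),\qquad
 Z_{\rm col}=\sum_{\substack{\omega'\text{ collided in}\\\text{a completed round}}}\beta^+(\omega'),\qquad
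 Z_{\rm pos}=\frac1\lambda\sum_{m(\omega')\ge1}\beta^+(\omega').
\]
For nonempty $J\subseteq[r]$ and $A\subseteq[k]$, define at the end of round $\max J$
\[
 W_{J,A}=\Bigl(\prod_{i\in J}p_i\Bigr)\sum_{\omega'}\beta^+(\omega'),
\]
where the sum is over candidates that have $q'_a=q_a$ for all $a\in A$ and have not collided in any round outside $J$. In the estimates below, these quantities and $\Delta$ count as zero after a failure.

\begin{lemma}[Expected weights]
\label{lem:moments}
At every fixed stage of the run of $\omega$,
\[
 \E Z_{\rm all}\le8,\qquad \E Z_{\rm col}\le4r/M,\qquad
 \E Z_{\rm pos}\le6k/n,\qquad \E\Delta\le K^2\rho n.
\]
Moreover, $\E W_{J,A}\le4(\lambda/n)^{|A|}$ for all nonempty $J$ and $A$.
\end{lemma}

Appendix~\ref{app:moments} proves this by following one publication at a time.

\begin{lemma}[Failure probability]
\label{lem:failure}
A random run fails with probability at most $9k^2/K^2$.
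\end{lemma}

\begin{proof}
By \eqref{eq:posterior}, the probability of failing in a given grouping is the neutral expectation of the discarded weight. Lemma~\ref{lem:groups} bounds it by $3k\delta$. All groupings together contribute at most $3k^2/K^2$.

Consider a fixed disclosure for row $a$, just before its discards. Let $b_i$ be the weight of the active candidates whose column in this row is $i$. If the run's own candidate is active, all candidates counted in $b_{q_a}$ have $m\ge1$. Hence $b_{q_a}\le Z_{\rm pos}$. By Lemma~\ref{lem:moments} and Markov's inequality, each of the events $\Delta>K^4\rho n$ and $Z_{\rm pos}>K^3/n$ has probability at most $K^{-2}$. By \eqref{eq:posterior} and \eqref{eq:B}, failure at this disclosure without either event has probability at most
\[
 \E_0\Bigl[\mathbf1\{\Delta\le K^4\rho n\}\sum_{i\in B:\ b_i\le K^3/n}b_i\Bigr]
 \le16K^8\rho n\cdot\frac{K^3}{n}\le K^{-2}.
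\]
The at most $2k^2$ disclosures thus contribute at most $6k^2/K^2$.
\end{proof}

\subsection{Counting facts cluster by cluster}

The \emph{cluster} of a group $G$ consists of $G$, the positions in $U(G)$, and, recursively, the clusters of the groups in $U(G)$. Every member of $G$ belongs to all groups in this cluster and requests all positions in it. A candidate absorbs each feature at most once. Its groups and absorbed positions therefore form a forest, in which the children of $G$ are the elements of $U(G)$.

\begin{lemma}[At most $t$ facts per read]
\label{lem:count}
For every $\omega$, the probability that its run completes $r$ rounds and asks more than $tr$ questions in them is at most $21k^2/K^2$.
\end{lemma}

\begin{proof}
We first exclude two unlikely events. By Lemma~\ref{lem:moments}, Markov's inequality, and a union bound,
\begin{equation}
 W_{J,A}\le K^{|J|+|A|}(\lambda/n)^{|A|}\qquad\text{for all nonempty }J,A,
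 \label{eq:Wupper}
\end{equation}
except with probability at most $4((1+1/K)^k-1)^2\le16k^2/K^2$.

Call a group \emph{related} if its cluster contains some $G_i$ with $p_i<1$. If a group $H\ne G_j$ of round $j$ is related, all its members collided in an earlier round. It is listed with probability at most $M\beta(H)$. The expected number of related groups listed in a round is therefore at most $1+M\E Z_{\rm col}\le1+4r$. Except with probability $5k^2/K^2$, at most $K^2$ related groups are listed in the whole run.

Suppose that the run completes $r$ rounds and both bounds hold. Fix $j$ and put $G=G_j$. Its cluster consists of groups $G_i$, $i\in J$, and positions $(a,q_a)$, $a\in A$, where $\max J=j$. Put $h=|J|$ and $\ell=|A|$. We claim that $\ell\le th$, and may assume $\ell\ge1$.

We show first that most of $G$ is counted in $W_{J,A}$. All its members agree with $q$ on $A$. Suppose that $\omega'\in G$ collided in a round $i<j$ outside $J$. In the forest of $\omega'$ at the start of round $j$, let $H$ be the root of the tree containing $G_i$. Then $H$ is a feature of $\omega'$ in round $j$ and is related. It was listed, since $\omega'$ remained live. It does not lie in $U(G)$, since that would put $i$ in $J$. There are at most $K^2$ possibilities for $H$. Applying \eqref{eq:spread} to each singleton $\{H\}$ shows that all such $\omega'$ carry at most a fraction
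\[
 K^2\cdot2\theta/\delta\le1/2
\]
of the weight of $G$. After its listing, $G$ has weight at least $1/M$. Since $\beta^+\ge\beta$,
\[
 W_{J,A}\ge\frac1{2M}\prod_{i\in J}p_i.
\]

Each $G_i$ survived its grouping, and the nonzero factors \eqref{eq:ratio} are at least one. As $\sigma\ge M$, this gives $p_i\ge M\delta\varphi(U(G_i))/\sigma$. The sets $U(G_i)$, $i\in J$, are disjoint and together contain $h-1$ groups and $\ell$ positions. Therefore
\[
 W_{J,A}\ge\frac1{2M}\Bigl(\frac{M\delta}{\sigma}\Bigr)^h\theta^{h-1}\Bigl(\frac\theta w\Bigr)^\ell
 \ge\frac1{2M}\Bigl(\frac\Lambda\sigma\Bigr)^h\Bigl(\frac\theta w\Bigr)^\ell.
\]
Compare this with \eqref{eq:Wupper}, using $\theta n/(wK\lambda)=M/(3K^{18})\ge\Lambda$. We obtain
\[
 \Lambda^\ell\le2M\Bigl(\frac{K\sigma}{\Lambda}\Bigr)^h
 =2K^{19}\Lambda\Bigl(\frac{\Lambda^t}{K^{20}}\Bigr)^h
 <\Lambda^{th+1}.
\]
Since $\ell$ and $th$ are integers, $\ell\le th$.

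After round $r$, the clusters of the unabsorbed groups of $\omega$ partition its $r$ groups and its absorbed positions. These positions correspond exactly to its questions. Summing $\ell\le th$ over those clusters proves the lemma.
\end{proof}

\subsection{From runs to decision trees}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Call a run \emph{good} if it never fails and asks at most $tr$ questions before the closing. By Lemmas~\ref{lem:failure} and~\ref{lem:count}, a random run is good with probability at least $1-30k^2/K^2>0$. Let $\tau$ be the complete record of a good run and $X_\tau$ its final set of fact vectors. For every $x\in X_\tau$, the string $x[q]$ equals the responder's answers, and the actual view on $(x,q)$ equals the view in the run.

\emph{Part 1.} Let $\mu$ be any distribution on strings. Define a randomized tree that, on input $z$, draws $q$ uniformly and performs the $r$ rounds of the run of $(q,z)$. It queries $z$ whenever its candidate asks a question. No other access to $z$ is needed. Indeed, all weights, groups, and sets $X$ are functions of $\mu$ and the record. The path of a live candidate through \textsc{Split}, and the laws of its publications, depend only on the record, its request, and the answers it has received.

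The tree outputs the resulting view. It outputs a fixed view instead if the run fails, would exceed $tr$ queries, or reaches answers inconsistent with the support of $\mu$.

Compare a random run with the following actual experiment. Draw $(q,z)$ from $\beta_0$, and draw $x$ uniformly subject to $x[q]=z$. Choose column sets and lists as in the run of $(q,z)$, but take all published values and cell contents from this one $x$.

Fix $\omega=(q,z)$ and the complete record $\tau$ of a good run of $\omega$. Let $\alpha$ be the product of $\beta_0(\omega)$ and the conditional probabilities of the column sets and lists in $\tau$. This product is the same in both experiments. Since all members of $X_\tau$ satisfy $x[q]=z$, the actual probability of $(\omega,\tau)$ is
\[
 \alpha\,2^{k-N}|X_\tau|.
\]
In the run, published values or contents have conditional probability $|X_{\rm new}|/|X_{\rm old}|$, except in the $k$ disclosures where $\omega$ is active. There this ratio is divided by $\Pr_X[x(a,q_a)=z_a]\ge(1-\delta)/2$. The ratios telescope, so the probability of $(\omega,\tau)$ in a random run is at most
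\[
 (1-\delta)^{-k}\alpha\,2^{k-N}|X_\tau|.
\]

Consequently the laws of $(z,\text{actual view})$ and $(z,\text{tree output})$ both dominate $1-k\delta$ times the law of $(z,\text{view})$ restricted to good runs. Their total variation distance is at most
\[
 k\delta+30k^2/K^2\le\epsilon.
\]
Both give $z$ the law $\mu$, so this distance is the $\mu$-average of the distances for individual $z$. That average is linear in $\mu$. It is convex and continuous in the randomized tree, which ranges over the mixtures of finitely many deterministic trees of depth at most $tr$. The minimax theorem gives one tree with distance at most $\epsilon$ for every $z$.

For a randomized scheme, sample a deterministic scheme, run its tree, and apply its answer rule to the view. The error on each $z$ is at most $\upsilon+\epsilon$.

\emph{Part 2.} Suppose $\Ddt(f)>tr$. Let $\mu$ be concentrated on the following responder. While the view is incomplete, it gives the answer that maximizes the decision-tree depth of $f$ restricted to its answers so far. Each question lowers that depth by at most one. Once the view is complete, it determines the scheme's answer $y$. The responder then answers, whenever possible, so that $y$ remains invalid for some completion.

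A good run exists. At its closing, the restricted depth is at least $\Ddt(f)-tr\ge1$, so no answer is valid for all completions. The responder therefore ends with a string $z$ for which $y$ is invalid. Any $x\in X_\tau$ has $x[q]=z$ and makes the scheme answer $y$, contradicting correctness.

\emph{Part 3.} Carry out the construction with $\epsilon2^{-k}$ in place of $\epsilon$, taking $\mu$ uniform on $\bits^k$. The average distance is at most $\epsilon2^{-k}$, so the distance for each $z$ is at most $\epsilon$.

By induction over the process, changing unasked bits of a candidate changes neither its weight nor its history. Consider a removal of $S[V]$ and one of its answer classes $S'$. For nonempty $V'$ disjoint from $U\cup V$, this symmetry and the maximality of $V$ give
\[
 \beta(S'[V'])=2^{-\pi(V)}\beta(S[V\cup V'])
 \le2^{\pi(V')}\varphi(U\cup V\cup V')/\sigma.
\]
The recursive call thus makes no removal. Each candidate takes part in at most one removal per round, and all its questions in that round are fixed before any is answered.
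\end{proof}

\section{Maintenance without order independence}
\label{sec:dynamic}

A learner can spread its changes over a huge address space, so its storage need not satisfy \eqref{eq:hyp}. Only the changed cells have to be represented, however, and hashing represents them without an additional read.

\begin{theorem}[Lifting from update cost]
\label{thm:dynamic}
Let $k,n,w,r,t,\epsilon,K$ be as in Theorem~\ref{thm:main}. Suppose a learner answers $f$ with $r$ reads and error $\upsilon$, and has update cost $u\ge1$ satisfying
\[
 uN\le\left(\frac n{wK^{82}}\right)^{t+1}.
\]
Then $\Rdt_{\upsilon+2\epsilon}(f)\le tr$.
\end{theorem}

\begin{proof}
For each $x$, present its true facts in a fixed order. Let $C(x)$ be the set of cells whose final and initial values differ. Then $\E|C(x)|\le uN$. Put $s=\lceil ruN/\epsilon\rceil$, and choose a uniformly random map $g$ from the learner's addresses to $[s]$, independently of its coins.

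Cell $b$ of a new scheme holds a flag saying whether $g^{-1}(b)$ meets $C(x)$. If it does, the cell also holds the final value of the first address in that intersection. To imitate a read at $c$, read cell $g(c)$. Use the stored value if the flag is set, and the initial value of $c$ otherwise. Fixing $g$ and all coins gives a deterministic $(s,w+1,r)$-scheme.

For fixed $x$, $q$, and coins, the addresses read by the learner's consumer are independent of $g$. The imitation is faithful unless one of them has the same image as a different member of $C(x)$. This has overall probability at most $ruN/s\le\epsilon$. The new scheme therefore has error at most $\upsilon+\epsilon$. Finally,
\[
 s\le KuN\le\left(\frac n{wK^{81}}\right)^{t+1}
 \le\left(\frac n{(w+1)K^{80}}\right)^{t+1},
\]
so part~1 of Theorem~\ref{thm:main} applies.
\end{proof}

The proof uses one history for each content and never compares different orders. For this reason it needs no bound on the number of physical states that represent the same facts.

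\section{Resource curves at fixed width}
\label{sec:curves}

In this section $k$, $f$, and the error are fixed while $N$ grows. Implied constants may depend on these fixed parameters and on $r$ or $t$, but not on $N$ or $w$. A request may name any $k$ distinct facts.

\subsection{A gap above direct storage}

\begin{corollary}[The price of one read]
\label{cor:gap}
Fix $f$, $r\ge1$, and $0\le\upsilon<1$. If $r\ge\Rdt_\upsilon(f)$, then $N$ binary cells and one change per example suffice. Otherwise put $d=\lceil\Rdt_\upsilon(f)/r\rceil\ge2$. Every scheme with $r$ reads and error $\upsilon$ has
\[
 s=\Omega\bigl((N/w)^d\bigr),
\]
and every such learner with binary cells has $u=\Omega(N^{d-1})$.
\end{corollary}

\begin{proof}
Direct storage proves the first assertion. For the second, put $t=d-1$, so that $tr<\Rdt_\upsilon(f)\le k$. The least worst-case error among randomized trees of depth $tr$ is attained, by compactness, and hence exceeds $\upsilon$. Choose a constant $\epsilon\in(0,1/2]$ for which it also exceeds $\upsilon+2\epsilon$. The conclusions of Theorems~\ref{thm:main} and~\ref{thm:dynamic} are then false, so their resource hypotheses must fail. For the latter theorem, use $\max\{u,1\}$ as the update cost.
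\end{proof}

With binary cells, a fixed relation therefore needs either at most linear or at least quadratic storage. Its optimal update cost is either at most one or at least linear.

\subsection{Conjunctions at every read budget}

\begin{theorem}[Storage and maintenance for conjunctions]
\label{thm:and}
Fix $k,r\ge1$ and $0\le\upsilon<1/2$. Require all conjunctions of at most $k$ facts to be answered with $r$ reads and error $\upsilon$, and put
\[
 d=\left\lceil\frac kr\cdot\frac{1-2\upsilon}{1-\upsilon}\right\rceil.
\]
If $d=1$, direct storage suffices. If $d\ge2$, the optimal binary storage and update cost are
\[
 s=\Theta(N^d),\qquad u=\Theta(N^{d-1}).
\]
One order-independent learner with nonadaptive reads attains both, with a worst-case update bound. For $d\ge2$ and $1\le w\le N$, the optimal storage in $w$-bit words is $\Theta((N/w)^d)$.
\end{theorem}

\begin{proof}
Put $\gamma=(1-2\upsilon)/(1-\upsilon)$. We first verify the elementary formula $\Rdt_\upsilon(\mathrm{AND}_k)=\lceil\gamma k\rceil$. Query a uniform set of $\lceil\gamma k\rceil$ inputs. Reject if a zero is found, and otherwise accept with probability $1-\upsilon$. The all-one input has error $\upsilon$. Any other input is accepted with probability at most $(1-\gamma)(1-\upsilon)=\upsilon$.

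Conversely, let a tree of depth $b\le k$ accept $1^k$ with probability $\alpha\ge1-\upsilon$. For some coordinate, the probability of accepting $1^k$ without querying it is at least $\alpha(1-b/k)$. The same runs accept the input whose only zero is there. Hence $(1-\upsilon)(1-b/k)\le\upsilon$, which gives $b\ge\gamma k$.

Since $\lceil\lceil\gamma k\rceil/r\rceil=d$, Corollary~\ref{cor:gap} gives all the lower bounds.

For the upper bound, store every nonempty conjunction of at most $d$ facts. There are $O(N^d)$ cells, and an example can change only the $O(N^{d-1})$ cells containing its fact. For a nonempty request of width $k'\le k$, the sampling procedure selects $\lceil\gamma k'\rceil\le dr$ facts. Their conjunction is obtained from at most $r$ cells. For words, use the replication table if $w\ge d$, and the binary construction if $w<d$.
\end{proof}

For exact answers the storage exponent is $\lceil k/r\rceil$. For error $1/3$ it is $\lceil k/(2r)\rceil$. Because one learner attains both minima, surplus storage cannot reduce the update cost by more than a constant factor.

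\subsection{General relations and additive bases}

Let $\mathsf P_{t,\upsilon}(f)$ be the least number of rounds in a randomized decision tree with error $\upsilon$ that makes at most $t$ simultaneous queries per round.

\begin{corollary}[Reads between consecutive thresholds]
\label{cor:parallel}
Fix $f$, $t\ge1$, and $\upsilon$ with $\Rdt_\upsilon(f)\ge1$. There are constants $C,c>0$ such that, whenever $t\le w\le N$ and
\[
 C(N/w)^t\le s\le c(N/w)^{t+1},
\]
the least number $r^*$ of reads achieving error $\upsilon$ satisfies
\[
 \max\left\{\frac{\Rdt_\upsilon(f)}t,\ \frac{\mathsf P_{t,\upsilon}(f)}{2-1/t}\right\}
 \le r^*\le\mathsf P_{t,\upsilon}(f).
\]
\end{corollary}

\begin{proof}
The replication table implements each round by one read. Thus $r^*\le\mathsf P_{t,\upsilon}(f)\le k$, and $r^*\ge1$ because a scheme without reads gives a tree of depth zero.

By compactness, choose $\epsilon>0$ so small that increasing the error to $\upsilon+\epsilon$ changes neither tree measure. For small enough $c$, part~3 of Theorem~\ref{thm:main} gives a tree with $r^*$ batches of sizes $b_j$ satisfying $\sum_jb_j\le tr^*$. Dividing the batches into rounds of size at most $t$ takes
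\[
 \sum_j\lceil b_j/t\rceil\le\sum_j\frac{b_j+t-1}t\le(2-1/t)r^*
\]
rounds.
\end{proof}

If $\Rdt_\upsilon(f)=k$, these bounds give $r^*=\lceil k/t\rceil$. Examples are parity and retrieval of all $k$ facts, at any error below $1/2$. In this storage range, arbitrary coding retrieves a batch no faster than replication.

\begin{corollary}[Additive bases for Hamming spheres]
\label{cor:additive}
Fix integers $\nu\ge2$ and $1\le r<k$. The least size of a set $\mathcal B\subseteq(\mathbb Z/\nu\mathbb Z)^N$ such that every $0$--$1$ vector of weight $k$ is a sum of at most $r$ members of $\mathcal B$ is $\Theta(N^{\lceil k/r\rceil})$.
\end{corollary}

\begin{proof}
The $0$--$1$ vectors of weight at most $\lceil k/r\rceil$ give the upper bound. Conversely, store $\langle b,x\rangle\bmod\nu$ for each $b\in\mathcal B$ in a word of $\lceil\log_2\nu\rceil$ bits. Then $r$ reads give the sum of any $k$ facts modulo $\nu$. Changing any input changes this sum, so its decision-tree depth is $k$. Apply Corollary~\ref{cor:gap} with $\upsilon=0$.
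\end{proof}

\section{What the simulation establishes}

For requests of fixed width to binary memory, direct storage is read-optimal among all subquadratic encodings and among all learners with sublinear update cost. For conjunctions, every further saving is governed by an integer: the number of facts that one read must cover. Adaptivity, history dependence, and nonlinear coding do not change the resulting exponents. Error changes them only through the decision-tree complexity of the request.

\subsection{Open questions and remaining gaps}

\begin{enumerate}
\item \emph{Rounds above quadratic storage.} For $t\ge2$, the simulation can spend fewer than $t$ queries on one read and more on a later one. We do not know whether an actual memory can benefit from this, or whether $r^*=\mathsf P_{t,\upsilon}(f)$ always holds in Corollary~\ref{cor:parallel}.
\item \emph{Wider requests.} The proof covers widths up to a small power of $N$. The largest width at which saving one read still has a polynomial cost is undetermined.
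\item \emph{Maintenance with long words.} For conjunctions with $2\le d\le w$, the replication table changes $O((N/w)^{d-1})$ words per example. The lower bound from Theorem~\ref{thm:dynamic} is smaller by a factor of order $w$.
\end{enumerate}

\section*{Materials and reproducibility}
\addcontentsline{toc}{section}{Materials and reproducibility}

No result relies on a computation. The proofs use only standard entropy inequalities, Markov's and Pinsker's inequalities, and the minimax theorem. They have not been machine-checked.

\appendix
\section{Supporting estimates}

\subsection{Few positions are biased or correlated}

\begin{lemma}[Exceptional columns]
\label{lem:regular}
Let $X\subseteq\bits^{[k]\times[n]}$ be nonempty, let $\Delta=N-\log_2|X|$, and fix a row $a$ and $\delta>0$. There is a set $B\subseteq[n]$ with $|B|\le16\Delta/\delta^2$ such that, for every $I\subseteq[n]\setminus B$ of size one or two, each pattern on $\{a\}\times I$ has probability between $(1-\delta)2^{-|I|}$ and $(1+\delta)2^{-|I|}$ under $\Pr_X$.
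\end{lemma}

\begin{proof}
Take a maximal disjoint family of sets $I$ of size one or two that violate these bounds, and let $B$ be its union. By maximality, no violating set avoids $B$. The marginal on a violating set has total variation distance greater than $\delta/4$ from uniform. By Pinsker's inequality, its entropy is at most $|I|-\delta^2/8$ bits. Subadditivity of entropy bounds the sum of these deficits by $\Delta$. The family therefore has at most $8\Delta/\delta^2$ members.
\end{proof}

\subsection{The expected weights}
\label{app:moments}

\begin{proof}[Proof of Lemma~\ref{lem:moments}]
Discards and failure can only decrease the weighted sums. We examine each publication conditionally on the past of the run of $\omega$.

\emph{A disclosure.} The number $m(\omega')$ never increases. If $\omega'$ is inactive, its weight does not change. If $\omega'$ is active and $\omega$ is not, the publication is neutral and \eqref{eq:ratio} has mean one. If both are active and $q'_a\ne q_a$, both columns lie outside $B$, and the mean is
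\[
 \frac{\Pr_X[x(a,q'_a)=z_a(\omega')\mid x(a,q_a)=z_a(\omega)]}{\Pr_X[x(a,q'_a)=z_a(\omega')]}
 \le\frac{1+\delta}{(1-\delta)^2}\le1+4\delta.
\]
If both are active and $q'_a=q_a$, the factor is at most $2/(\rho(1-\delta))\le\lambda$, while $m(\omega')$ decreases by one. In every case the conditional mean of $\beta^+(\omega')$ grows by a factor at most $1+4\delta$. Over all disclosures these factors multiply to at most
\[
 (1+4\delta)^{2k^2}\le2.
\]

\emph{A listing.} If $\omega'$ does not collide in round $j$, the conditional mean of $\beta^+(\omega')$ is unchanged. If it collides, $\beta^+(\omega')$ is divided by $p_j$.

Suppose $p_j<1$. After the listing, $G_j$ has weight exactly $1/M$. For a member $\omega'$, the $m(\omega')$ shared undisclosed positions are features outside $U(G_j)$. Sum \eqref{eq:spread}, with multiplier $\lambda^{|V|}$, over the nonempty sets $V$ of positions of $q$ outside $U(G_j)$. This gives
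\[
 \sum_{\omega'\in G_j:\ m(\omega')\ge1}\beta^+(\omega')
 \le\frac{(1+2\lambda\theta/w)^k-1}{\delta M}
 \le\frac{4k\lambda\theta}{\delta wM}
 =\frac{12k}{K\rho n}\le\frac1{\rho n}.
\]
Here we used $(1+y)^k-1\le2ky$ for $0\le ky\le1$. The last quantity is at most both $1/M$ and $\lambda/n$. Thus the colliding candidates contribute at most $2/M$ to each of $Z_{\rm all}$ and $Z_{\rm col}$, and at most $1/n$ to $Z_{\rm pos}$.

\emph{The three sums.} Initially the coordinates of $q'$ are independent and uniform, and $k\lambda/n\le1/2$. Hence
\[
 Z_{\rm all}\le(1+\lambda/n)^k\le2,\qquad Z_{\rm col}=0,\qquad
 Z_{\rm pos}\le\frac{(1+\lambda/n)^k-1}{\lambda}\le\frac{2k}n.
\]
Adding the contributions of at most $r$ listings and applying the overall factor two yields
\[
 \E Z_{\rm all}\le2(2+2r/M)\le8,\qquad
 \E Z_{\rm col}\le4r/M,\qquad
 \E Z_{\rm pos}\le2(2k+r)/n\le6k/n.
\]

\emph{The sum $W_{J,A}$.} Define it at earlier stages by including only completed rounds, both in the product and in the restriction on collisions. Its initial value is at most
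\[
 (\lambda/n)^{|A|}(1+\lambda/n)^k\le2(\lambda/n)^{|A|}.
\]
In a listing of a round $i\in J$, the new factor $p_i\le1$ cancels the growth of the colliding candidates. In any other listing, the colliding candidates leave the sum. No listing increases its conditional mean, so $\E W_{J,A}\le4(\lambda/n)^{|A|}$.

\emph{The deficiency.} A publication increases $\Delta$ by $\log_2(|X_{\rm old}|/|X_{\rm new}|)$. If the published data consist of $b$ bits computed from a uniform member of $X_{\rm old}$, the expected increase is their entropy, at most $b$. In a disclosure where $\omega$ is active, one bit is conditioned to a value of probability at least $1/3$. Given $I$, the expected increase is then at most $\log_23+|I|-1$.

Since $\E|I|\le\rho n+1$, each disclosure contributes at most $\rho n+2\le3\rho n$. The expected length of a list is at most $1+M\E Z_{\rm all}\le9M$, so each listing contributes at most $9Mw=9\rho n$. Altogether,
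\[
 \E\Delta\le(6k^2+9r)\rho n\le K^2\rho n.\qedhere
\]
\end{proof}

\section*{References}
\addcontentsline{toc}{section}{References}
\begingroup\small
\newcommand{\refitem}{\par\noindent\hangindent=1.5em\hangafter=1 }

\refitem Chattopadhyay, A., Filmus, Y., Koroth, S., Meir, O., \& Pitassi, T. (2021). Query-to-communication lifting using low-discrepancy gadgets. \emph{SIAM Journal on Computing}, 50(1). arXiv:1904.13056.

\refitem Chattopadhyay, A., Kouck\'y, M., Loff, B., \& Mukhopadhyay, S. (2018). Simulation beats richness: New data-structure lower bounds. In \emph{Proceedings of STOC 2018}.

\refitem de Rezende, S. F., Nordstr\"om, J., \& Vinyals, M. (2016). How limited interaction hinders real communication (and what it means for proof and circuit complexity). In \emph{Proceedings of FOCS 2016}.

\refitem Golovnev, A., Gur, T., \& Shinkar, I. (2021). Derandomization of cell sampling. arXiv:2108.05970.

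\refitem G\"o\"os, M., Lovett, S., Meka, R., Watson, T., \& Zuckerman, D. (2016). Rectangles are nonnegative juntas. \emph{SIAM Journal on Computing}, 45(5), 1835--1869.

\refitem G\"o\"os, M., Pitassi, T., \& Watson, T. (2017). Query-to-communication lifting for BPP. In \emph{Proceedings of FOCS 2017}. arXiv:1703.07666.

\refitem Korten, O., Pitassi, T., \& Impagliazzo, R. (2025). Stronger cell probe lower bounds via local PRGs. In \emph{Proceedings of FOCS 2025}.

\refitem Larsen, K. G. (2012). Higher cell probe lower bounds for evaluating polynomials. In \emph{Proceedings of FOCS 2012} (pp.\ 293--301).

\refitem Lovett, S., Meka, R., Mertz, I., Pitassi, T., \& Zhang, J. (2022). Lifting with sunflowers. In \emph{Proceedings of ITCS 2022}.

\refitem Miltersen, P. B. (1994). Lower bounds for union-split-find related problems on random access machines. In \emph{Proceedings of STOC 1994}.

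\refitem Miltersen, P. B., Nisan, N., Safra, S., \& Wigderson, A. (1998). On data structures and asymmetric communication complexity. \emph{Journal of Computer and System Sciences}, 57(1), 37--49.

\refitem Mossel, E., Niles-Weed, J., Sun, N., \& Zadik, I. (2022). A second moment proof of the spread lemma. arXiv preprint.

\refitem Panigrahy, R., Talwar, K., \& Wieder, U. (2010). Lower bounds on near neighbor search via metric expansion. In \emph{Proceedings of FOCS 2010} (pp.\ 805--814).

\refitem P\u{a}tra\c{s}cu, M. (2011). Unifying the landscape of cell-probe lower bounds. \emph{SIAM Journal on Computing}, 40(3), 827--847.

\refitem P\u{a}tra\c{s}cu, M., \& Thorup, M. (2006). Higher lower bounds for near-neighbor and further rich problems. In \emph{Proceedings of FOCS 2006}.

\refitem Raz, R., \& McKenzie, P. (1999). Separation of the monotone NC hierarchy. \emph{Combinatorica}, 19(3), 403--435.

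\refitem Siegel, A. (2004). On universal classes of extremely random constant-time hash functions. \emph{SIAM Journal on Computing}, 33(3), 505--543.

\refitem Unruh, D. (2007). Random oracles and auxiliary input. In \emph{Proceedings of CRYPTO 2007}.

\refitem Wu, Y. (2026). Representational acquisition under bounded resources. arXiv:2603.21736.

\refitem Zhelezov, D. (2017). Discrete spheres and arithmetic progressions in product sets. \emph{Acta Arithmetica}, 178. arXiv:1510.05411.
\par\endgroup

\end{document}
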